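# On Stable Means of Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The sample mean of unlabeled graphs can jump when the data change slightly. We determine the worst-case price of removing these jumps, for real-weighted graphs of order $n$ under the Euclidean matching metric. For $n\ge21$, every continuous averaging rule sends some sample to a graph whose distance from each member is at least $n^2/360$ times the positive diameter of the sample. Conversely, we construct a mean with Lipschitz constant $O(n^2)$, independent of the sample size. More generally, graph-valued Lipschitz maps on subsets of arbitrary metric spaces extend with a loss of $O(n^2)$, and this order is optimal. The upper bounds rest on a sharp inequality for approximate symmetries of graphs. They do not come with an efficient algorithm.**

## I. Introduction

Averaging vectors is stable: if every data point moves by at most $\delta$, so does the mean. Unlabeled graphs have no natural addition, and the established substitute for an average is a minimizer of summed distances or squared distances [1], [2]. Jain and Obermayer [2] showed that their sample mean is an ordinary average of suitably aligned weight matrices. When the best alignment switches, this mean can jump.

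Later work gives conditions for uniqueness [3], [4] and certificates of optimality [5], and shows that non-uniqueness obstructs uniform estimation [6]. Other methods embed graphs in a vector space, average there, and map back [7]. One question precedes the choice among these methods: how closely can *any* rule for averaging graphs imitate the arithmetic mean?

We answer this question up to a constant factor, for real-weighted graphs of order $n$ with the metric of [2]. The best possible Lipschitz constant of an averaging rule is $\Theta(n^2)$. The best approximation ratio that a continuous rule can guarantee for the cost function of [2] is $\Theta(n^4)$. Both statements hold for every sample size $k\ge2$. The order $n^2$ also governs Lipschitz interpolation of graphs and the decoding of graphs from normed spaces.

The winding number argument in our lower bound goes back to Aumann [8] and Eckmann [9]. Related obstructions to continuous canonical forms appear in [10]. On the positive side, complete spaces of global nonpositive curvature have 1-Lipschitz means [11]. Almgren's theory gives Lipschitz extensions for unordered tuples of points [12], and Lang and Schlichenmaier [13] treat a large class of finite-dimensional targets. We know of no polynomial bound for graphs in this literature.

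## II. The basic approach

We first describe the ideas informally. A weighted graph of order $n$ is represented by a matrix $x\in\mathbb R^{n\times n}$. A permutation $g\in S_n$ acts on pairs $e=(i,j)$ by $ge=(gi,gj)$, and on matrices by $(gx)_{ge}=x_e$. The graph itself is the orbit $X=[x]$. The set $\mathcal G_n$ of all orbits carries the metric
$$D([x],[y])=\min_g\|x-gy\|,$$
where $\|\cdot\|$ is the Euclidean norm of the entries. A *sample mean* of $X_1,\dots,X_k$ is a minimizer of
$$F(X)=\sum_{i=1}^kD(X,X_i)^2 .$$
An *averaging rule* is any map $B:\mathcal G_n^k\to\mathcal G_n$ that ignores the order of its arguments and satisfies $B(X,\dots,X)=X$.

The minimizers of $F$ are unstable, so we work with its sublevel sets. We take a connected component of a sublevel set in matrix space, form the center of its bounding box, and average this center over a range of levels. For vectors the sublevel sets are balls, and the procedure returns the arithmetic mean.

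For graphs, a component may contain many representations of one graph. They are linked by approximate symmetries, and long products of approximate symmetries can move a matrix far. The main task is to bound this drift. A chain of distinct entries can have about $n^2$ links, and each link may change the weight. We show that the total change is nevertheless only $O(n)$ times the largest displacement of the matrix by a single generator.

For the lower bound we use two cycles whose periods differ by one. Rotating both by one period nearly preserves a certain weighted graph between them. This yields a very short loop in $\mathcal G_n$ that cannot be contracted nearby.

## III. Centers in $\mathcal T$-spaces

This section provides the general tools. The appendix contains the proofs.

As in [2], let $\mathcal T$ be a group of coordinate permutations of $\mathcal X=\mathbb R^N$. The *$\mathcal T$-space* $\mathcal X_{\mathcal T}$ is the set of orbits with the metric $D$ above. Graphs correspond to $N=n^2$ and $\mathcal T=S_n$. We identify functions on $\mathcal X_{\mathcal T}$ with invariant functions on $\mathcal X$.

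The *drift* of $\mathcal T$ is the least $\omega\ge1$ such that
$$\|hx-x\|_\infty\le\omega\max_{g\in\Sigma}\|gx-x\|$$
for all $x\in\mathcal X$, all nonempty $\Sigma\subseteq\mathcal T$, and all $h$ in the group $\langle\Sigma\rangle$ generated by $\Sigma$. Two coordinates in one orbit of $\langle\Sigma\rangle$ are joined by fewer than $N$ generator steps, so $\omega\le N$. For graphs, the square root of this bound suffices.

*Theorem 1:* Let $x\in\mathbb R^{n\times n}$ and $\Sigma\subseteq S_n$. If $\|gx-x\|\le\eta$ for every $g\in\Sigma$, then
$$\|hx-x\|_\infty\le1702\,n\eta\qquad\text{for every }h\in\langle\Sigma\rangle .$$

Averaging over $\langle\Sigma\rangle$ gives a matrix within distance $1702\,n^2\eta$ of $x$ for which all elements of $\Sigma$ are exact symmetries. Section V shows that both orders, $n$ and $n^2$, are optimal.

A *profile* is a function $f:\mathcal X_{\mathcal T}\to\mathbb R$ with
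$$|f(X)-f(Y)|\le D(X,Y)\le f(X)+f(Y)\qquad\text{for all }X,Y. \tag{1}$$
These are the functions of Katětov [14], which describe the distances to one additional point. A profile has compact sublevel sets and attains its minimum $r\ge0$ at some $a\in\mathcal X$.

For $t\ge r$, let $K_t$ be the connected component of $\{x\in\mathcal X:f(x)\le t\}$ that contains $a$. Let $l(t)$ and $u(t)$ be the coordinatewise minimum and maximum of $K_t$. Both are monotone in $t$. Define
$$z(f,a)=\int_3^4\frac{l(\tau r)+u(\tau r)}2\,d\tau,\qquad \operatorname{cen}(f)=[z(f,a)]. \tag{2}$$
If $r=0$, then $f=D([a],\cdot)$ and $z(f,a)=a$.

*Proposition 1:* The center $\operatorname{cen}(f)$ does not depend on the choice of $a$. Let $f,f'$ be profiles with minima $r,r'$. If $|f-f'|\le\delta$ on $\{f\le4r\}\cup\{f'\le4r'\}$, then
$$D(\operatorname{cen}f,\operatorname{cen}f')\le200\,\omega\sqrt N\,\delta .$$

Replacing a minimizer by a center of a sublevel set is familiar from convex body chasing [15]. The nesting of components in our proof is the interleaving used for merge trees [16].

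From now on $C_0=4\cdot10^5$. We have not optimized constants.

*Theorem 2:* Let $A$ be a nonempty subset of a metric space $Z$. Every $L$-Lipschitz map $A\to\mathcal X_{\mathcal T}$ extends to a $200\,\omega\sqrt N L$-Lipschitz map on $Z$. Thus the Lipschitz constant grows by a factor of at most $200N^{3/2}$ for every $\mathcal T$-space, and at most $C_0n^2$ for $\mathcal G_n$. For $\mathcal G_n$ with $n\ge21$, a factor of $n^2/180$ can be necessary, even when $Z=\mathbb R^2$.

## IV. The stable mean of graphs

### A. Construction of the stable mean

Let $p\in\{1,2\}$, and let $\nu$ be a Borel probability measure on $\mathcal G_n$ with finite $p$-th moment. We identify a sample with its empirical measure. The Wasserstein distance $W_p(\nu,\nu')$ is the infimum of $(\mathbb E\,D(X,X')^p)^{1/p}$ over all couplings of $\nu$ and $\nu'$. By the triangle inequality,
$$f_{\nu,p}(X)=W_p(\delta_X,\nu)=\Big(\int D(X,Y)^p\,d\nu(Y)\Big)^{1/p}$$
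is a profile. We define the *stable mean* by $B_p(\nu)=\operatorname{cen}(f_{\nu,p})$. For a sample and $p=2$, the profile is $\sqrt{F/k}$.

Following [3], let $\chi([x])=\min_{g\ne\mathrm{id}}\|gx-x\|$ be the degree of asymmetry.

*Theorem 3:* The stable mean has the following properties.

1) $B_p(\delta_X)=X$.
2) $D(B_p(\nu),B_p(\nu'))\le C_0n^2\,W_p(\nu,\nu')$.
3) For every sample $\nu$, we have $F(B_2(\nu))\le C_0^2n^4\min F$.
4) If $M$ is a sample mean of $\nu=(X_1,\dots,X_k)$ and $D(M,X_i)\le\chi(M)/10$ for all $i$, then $B_2(\nu)=M$.

In particular, replacing one of $k$ sample graphs by a graph at distance $\delta$ moves $B_1$ by at most $C_0n^2\delta/k$.

Theorems 2 and 3 also hold for undirected graphs, loopless graphs, and graphs with weights in $[0,1]$. Each class corresponds to a closed convex invariant set of matrices. The nearest-point projection onto this set is equivariant and 1-Lipschitz, and we apply it to the output.

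### B. Optimality of the stable mean

The loss in Theorem 3 is unavoidable even if we ask only for continuity.

*Theorem 4:* Let $n\ge21$ and $k\ge2$, and let $B$ be a continuous averaging rule. There are undirected loopless graphs $X_1,\dots,X_k$ with weights in $[0,1]$, not all equal, such that $Y=B(X_1,\dots,X_k)$ satisfies
$$\min_iD(Y,X_i)\ge\frac{n^2}{360}\max_{i,j}D(X_i,X_j).$$
For this sample, $F(Y)\ge(n^2/360)^2\min F>0$. The Lipschitz constant of $B$ with respect to $W_1$ or $W_2$ is at least $n^2/360$.

The theorem applies to every formula $(X_1+\dots+X_k)/k$ built from a continuous, commutative and associative addition and a continuous division, provided that it returns $X$ on $k$ copies of $X$.

### C. Applying the stable mean to embedding and estimation

Embedding methods need an encoder $\Phi:\mathcal G_n\to E$ into a normed space and a decoder $\Psi:E\to\mathcal G_n$ with $\Psi\circ\Phi=\mathrm{id}$.

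*Corollary 1:* For $n\ge21$, every such pair satisfies $\operatorname{Lip}(\Phi)\operatorname{Lip}(\Psi)\ge n^2/180$, whatever the dimension of $E$. Conversely, every bi-Lipschitz encoder has a decoder with $\operatorname{Lip}(\Psi)\le C_0n^2\operatorname{Lip}(\Phi^{-1})$. For $E=\ell_\infty$, some pair has $\operatorname{Lip}(\Phi)\operatorname{Lip}(\Psi)\le C_0n^2$.

The stable mean also obeys a law of large numbers that is uniform over distributions. It needs no uniqueness or support condition.

*Corollary 2:* Suppose that $\sigma^2=\min_X\int D(X,Y)^2d\nu(Y)$ is finite. Let $\nu_k$ be the empirical measure of $k$ independent draws from $\nu$. Then, for an absolute constant $C$,
$$\mathbb E\,D(B_1(\nu_k),B_1(\nu))\le Cn^3\sigma/\sqrt k .$$

## V. An extremal example

All our lower bounds come from one family of graphs. Let $n\ge21$, $q=\lfloor(n-3)/6\rfloor$ and $m=q(q+1)$. Since $q\ge3$ and $n\le6q+8$, we have $m\ge n^2/57$. Hence
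$$m/(2\pi)\ge n^2/360. \tag{3}$$

Let $x_0$ consist of two disjoint undirected cycles of lengths $3q$ and $3(q+1)$, together with isolated vertices. Along each cycle, the edge weights repeat the pattern $1/3,\,2/3,\,1$. The automorphisms of $x_0$ rotate each cycle by a multiple of three and permute the isolated vertices.

Denote every third vertex of the first cycle by $v_i$, $i\in\mathbb Z_q$, and every third vertex of the second by $v'_j$, $j\in\mathbb Z_{q+1}$. Let $w_\theta$ be the symmetric matrix that gives the edge $\{v_i,v_j'\}$ the weight
$$1+\cos(\theta-\varphi_{ij}),\qquad\varphi_{ij}=2\pi\Big(\frac iq-\frac j{q+1}\Big),$$
and vanishes elsewhere. Since $\sum e^{\mathrm i\varphi_{ij}}=\sum e^{2\mathrm i\varphi_{ij}}=0$,
$$\|w_\theta-w_{\theta'}\|=\sqrt m\,|e^{\mathrm i\theta}-e^{\mathrm i\theta'}|. \tag{4}$$

Let $g$ rotate both cycles by three. Then $gw_\theta=w_{\theta+2\pi/m}$, so $g$ moves $w_0$ by at most $2\pi/\sqrt m$. Yet $\langle g\rangle$ is transitive on the pairs $(v_i,v'_j)$. Some power of $g$ therefore changes an entry by at least $1$, and $w_0$ has distance $\sqrt m$ from the matrices fixed by $g$. This proves the optimality claimed after Theorem 1.

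For $\alpha>0$, we obtain a closed loop
$$\gamma(s)=[x_0+\alpha w_{s/m}],\qquad s\in\mathbb R/2\pi\mathbb Z .$$
By (4), it is $\alpha/\sqrt m$-Lipschitz with respect to arc length, and its diameter is at most $\pi\alpha/\sqrt m$. Let $\mathcal N$ be the set of graphs at distance less than $\alpha\sqrt m/2$ from the loop.

*Proposition 2:* For sufficiently small $\alpha$, there is a continuous map $H:\mathcal N\to\mathbb C\setminus\{0\}$ such that $H\circ\gamma$ has winding number one.

## VI. Conclusion

For real-weighted graphs under the Euclidean matching metric, stable averaging, interpolation and decoding all cost a factor of order $n^2$ in the worst case. The mean $B_2$ attains this order and coincides with the sample mean when the sample is sufficiently concentrated around an asymmetric mean. The lower bound uses continuously varying weights near a symmetric graph. The optimal constant for samples of unweighted graphs and the efficient computation of a stable mean are left open.

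## Appendix

### A. Approximate symmetries

*Proof of Theorem 1:* The case $\eta=0$ is trivial, so we scale to $\eta=1$. Fix an orbit $O$ of $\langle\Sigma\rangle$ on pairs. We must show that the values of $x$ on $O$ differ by at most $1702n$. Let $P$ and $Q$ be the sets of first and second coordinates of the pairs in $O$. Each is a vertex orbit of $\langle\Sigma\rangle$. Put $V=P\cup Q$.

*1) A greedy forest.* Let $\Gamma_0$ be the trivial group and $c_0=|V|$. Given $\Gamma_{t-1}$, choose $g_t\in\Sigma$ to minimize the number $c_t$ of orbits of $\Gamma_t=\langle\Gamma_{t-1},g_t\rangle$ on $V$. Continue as long as this number decreases, say for $J$ steps. Every element of $\Sigma$ then preserves every orbit of $\Gamma_J$ on $V$, so these orbits are $P$ and $Q$. If $J=0$, then $O$ is a single pair and we are done. Otherwise put
$$d_t=c_{t-1}-c_t\ge1,\qquad\varepsilon=\min_{1\le t\le J}\frac{d_t}{c_{t-1}}\in(0,1].$$
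Then
$$\sum_t\sqrt{d_t}\le\sum_t\frac{d_t}{\sqrt{\varepsilon c_{t-1}}}\le\frac2{\sqrt\varepsilon}\sum_t\big(\sqrt{c_{t-1}}-\sqrt{c_t}\big)\le2\sqrt{n/\varepsilon}. \tag{5}$$

Build a forest on $V$ alongside the groups. At step $t$, add $d_t$ edges of the form $\{v,g_tv\}$ so that the components become the orbits of $\Gamma_t$. Give these edges the label $t$. The final components are $P$ and $Q$.

*2) Removing large increments.* Put $\lambda_t=(\varepsilon nd_t)^{-1/2}$. Let $U\subset\mathbb R$ be the union, over all $t$ and all pairs $e$, of those intervals between $x_e$ and $x_{g_te}$ whose length exceeds $\lambda_t$. By (5), its Lebesgue measure satisfies
$$|U|\le\sum_t\lambda_t^{-1}\sum_e(x_{g_te}-x_e)^2\le\sum_t\lambda_t^{-1}\le2n .$$
Define $y_e=\int_0^{x_e}\mathbf 1_{\mathbb R\setminus U}$. For all pairs $e,e'$, all $t$ and all $g\in\Sigma$,
$$|y_{g_te}-y_e|\le\lambda_t,\qquad|y_{ge}-y_e|\le1,\qquad|x_e-x_{e'}|\le|y_e-y_{e'}|+2n. \tag{6}$$

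We can *steer* the first coordinate of a pair in $P\times Q$ to any vertex of $P$. To do so, follow the forest path, and at each edge with label $t$ apply the appropriate one of $g_t^{\pm1}$ to both coordinates. The resulting permutation depends only on the endpoints of the path. The second coordinate can be steered within $Q$ in the same way. By (5) and (6), at every stage of a steering, $y$ differs from its initial value by at most
$$\sum_td_t\lambda_t\le2/\varepsilon=:\rho .$$

*3) Cells.* Let $s$ attain the minimum that defines $\varepsilon$, and write $c=c_{s-1}$ and $d=d_s=\varepsilon c$. Call the $c$ orbits of $\Gamma_{s-1}$ on $V$ *cells*.

Each $g\in\Sigma$ maps all but at most $2d$ cells onto themselves. Indeed, a cell not preserved by $g$ lies in an orbit of $\langle\Gamma_{s-1},g\rangle$ made of $b\ge2$ cells. Such an orbit reduces the orbit count by $b-1\ge b/2$. By the greedy choice, the total reduction is at most $d$.

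Exchanging the roles of the coordinates if necessary, assume that $P$ contains at least $c/2$ cells. Call a cell *small* if it lies in $P$ and has at most $4n/c$ vertices. There are at least $c/4$ small cells.

Call $(i,j)$ *marked* if, for some $t$, the vertex $j$ is an endpoint of a forest edge with label $t$, and $i$ lies in a small cell not preserved by $g_t$. This forces $t\ge s$, and fewer than $c$ forest edges have such labels. The number of marked pairs is therefore at most
$$2c\cdot2d\cdot4n/c=16nd .$$

*4) A dichotomy.* Fix $i_0\in P$. For $e\in O$, let
$$S(e)=\{e'\in P\times Q:|y_{e'}-y_e|\le3\rho\}.$$
We claim that $S(e)$ contains

(a) at least $c/4$ marked pairs, or

(b) at least $c|Q|/(4n)$ pairs of $\{i_0\}\times Q$.

For each small cell $I$, steer the first coordinate of $e$ into $I$, obtaining a pair $e_I$. For each $j\in Q$, start again at $e_I$ and steer the second coordinate to $j$.

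Suppose that, for every small cell $I$, the first coordinate leaves $I$ during one of these steerings. The pair just before the first exit is marked, belongs to $S(e)$, and has its first coordinate in $I$. Different cells give different pairs, so (a) holds.

Otherwise, there is a small cell $I$ that the first coordinate never leaves. We obtain $|Q|$ distinct pairs in $I\times Q$ whose $y$-values are within $2\rho$ of $y_e$. At least $|Q|/|I|\ge c|Q|/(4n)$ of them share their first coordinate. Steer that coordinate to $i_0$. This applies the same permutation to all these pairs, so they remain distinct, and (b) holds.

*5) Packing.* Choose a maximal set $R\subseteq O$ whose $y$-values differ pairwise by more than $6\rho$. The sets $S(e)$ with $e\in R$ are disjoint. Counting the two alternatives separately and using $d\ge1$ gives
$$|R|\le\frac{16nd}{c/4}+\frac{4n}c\le68\,\varepsilon n .$$
By maximality, the values of $y$ on $O$ are covered by $|R|$ intervals of length $12\rho$. The generators connect $O$, so by (6) consecutive values of $y$ on $O$ differ by at most $1$. Hence all these values lie in an interval of length at most
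$$68\,\varepsilon n\,(24/\varepsilon+1)\le1700n .$$
The last inequality in (6) completes the proof. ∎

### B. Centers in $\mathcal T$-spaces

*Lemma 1:* For $t\ge r$ and $x\in K_t$, we have $\|x-a\|_\infty\le6\omega t$. In particular, $\|z(f,a)-a\|_\infty\le24\omega r$.

*Proof:* By (1), $K_t$ is covered by the closed balls of radius $2t$ about the points $ga$, $g\in\mathcal T$. Let $\Gamma$ be generated by all $g$ with $\|ga-a\|\le4t$. If the balls about $ga$ and $g'a$ meet, then $g^{-1}g'\in\Gamma$. The union of the balls with $g\in\Gamma$ and the union of those with $g\notin\Gamma$ are thus disjoint closed sets. The connected set $K_t$ lies in the first. For $x\in K_t$ and a suitable $h\in\Gamma$, we get
$$\|x-a\|_\infty\le2t+\|ha-a\|_\infty\le2t+4\omega t\le6\omega t .$$
The second assertion follows from (2). ∎

*Proof of Proposition 1:* Let $a,a'$ be any minimizers of $f,f'$, and use primes for all objects belonging to $f'$. Since $z(f',ga')=gz(f',a')$, we may assume $\|a-a'\|=D([a],[a'])$. The hypothesis and (1) give
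$$|r-r'|\le\delta,\qquad\|a-a'\|\le f(a)+f(a')\le r+r'+\delta .$$
We show that $\|z-z'\|_\infty\le200\omega\delta$. This implies the stated estimate. With $f'=f$ and $\delta=0$, it also shows independence of the minimizer.

Suppose first that $\min(r,r')\le2\delta$. Then $r+r'\le5\delta$, and Lemma 1 yields
$$\|z-z'\|_\infty\le24\omega(r+r')+6\delta\le126\,\omega\delta .$$

Now suppose that $r,r'>2\delta$. On the segment from $a$ to $a'$,
$$f\le\tfrac12\big(f(a)+f(a')+\|a-a'\|\big)\le2r+2\delta<3r .$$
Thus $a'\in K_{3r}$. For $\tau\in[3,4]$, the set $K'_{\tau r'}$ is connected and contains $a'$, and on it $f\le\tau r'+\delta\le\tau r+5\delta$. Therefore
$$K'_{\tau r'}\subseteq K_{\tau r+5\delta}.$$
Using $u\ge a$ and Lemma 1, we obtain in each coordinate
$$\begin{aligned}
\int_3^4\big(u'(\tau r')-u(\tau r)\big)d\tau
&\le\frac1r\int_{3r}^{4r}\big(u(t+5\delta)-u(t)\big)dt\\
&=\frac1r\int_0^{5\delta}\big(u(4r+t)-u(3r+t)\big)dt\\
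&\le\frac{5\delta}r\cdot6\omega(4r+5\delta)\le195\,\omega\delta .
\end{aligned}$$
Exchanging $f$ and $f'$ bounds the opposite difference. The same argument applies to $-l$ in place of $u$. The claim follows from (2). ∎

*Proof of Theorem 2:* Let $\phi:A\to\mathcal X_{\mathcal T}$ be $L$-Lipschitz, and let $d_Z$ be the metric of $Z$. For $v\in Z$, put
$$f_v(X)=\inf_{b\in A}\big(L\,d_Z(v,b)+D(\phi(b),X)\big).$$
This function is 1-Lipschitz. It satisfies the second inequality in (1) because
$$L\,d_Z(v,b)+L\,d_Z(v,b')\ge D(\phi(b),\phi(b')).$$
Moreover, $|f_v-f_{v'}|\le L\,d_Z(v,v')$, and $f_v=D(\phi(v),\cdot)$ for $v\in A$. By Proposition 1, $v\mapsto\operatorname{cen}(f_v)$ is the required extension. For graphs, Theorem 1 gives $200\,\omega\sqrt N\le C_0n^2$.

For the lower bound we use Proposition 2, whose proof below is independent. View $\gamma$ as a map on the unit circle in $\mathbb R^2$. Its Lipschitz constant is at most $\pi\alpha/(2\sqrt m)$. Since $H\circ\gamma$ has nonzero winding number, every continuous extension sends some point of the unit disk outside $\mathcal N$. That point is within distance one of the circle. The extension thus has Lipschitz constant at least $\alpha\sqrt m/2$. By (3), the ratio is at least $m/\pi\ge n^2/180$. ∎

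### C. Proofs of results from Sections IV and V

*Proof of Theorem 3:* Part 1 is the case $r=0$ of (2). Part 2 follows from $|f_{\nu,p}-f_{\nu',p}|\le W_p(\nu,\nu')$, Proposition 1 and Theorem 1. For part 3, let $f=\sqrt{F/k}$. Lemma 1 gives
$$f(B_2(\nu))\le r+24\omega nr\le C_0n^2r .$$

For part 4, let $a$ represent $M$, and put $\Delta=\max_iD(M,X_i)\ge r$. We may assume $r>0$. Choose $x_i\in X_i$ nearest to $a$. Then $a=\frac1k\sum_ix_i$, since otherwise this average would have smaller cost [2, Theorem 3]. If $\|x-a\|\le4r$ and $g\ne\mathrm{id}$, then
$$\|x-x_i\|\le5\Delta\le\chi(M)-5\Delta\le\|x-gx_i\| .$$
Hence $f(x)^2=r^2+\|x-a\|^2$ on this ball, and $f>4r$ on its boundary. For $t\in[3r,4r]$, the component $K_t$ is therefore a ball centered at $a$. Thus $z(f,a)=a$. ∎

*Proof of Proposition 2:* Consider the linear map
$$\zeta(x)=\sum_{i,j}x_{(v_i,v'_j)}\,e^{\mathrm i\varphi_{ij}} .$$
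It satisfies $|\zeta(x)|\le\sqrt m\,\|x\|$ and $\zeta(x_0+\alpha w_\theta)=\frac{\alpha m}2e^{\mathrm i\theta}$. An automorphism of $x_0$ multiplies $\zeta$ by an $m$-th root of unity.

Let $\mathcal B$ be the open ball of radius $1/6$ about $x_0$. If $x$ and $hx$ both lie in $\mathcal B$, then $\|hx_0-x_0\|<1/3$. The entries of $x_0$ are multiples of $1/3$, so $h$ is an automorphism of $x_0$. Thus $H([x])=\zeta(x)^m$, for $x\in\mathcal B$, is well defined on the image of $\mathcal B$. It is continuous because the quotient map is open.

Choose $\alpha$ so small that $\alpha\|w_\theta\|+\alpha\sqrt m/2<1/6$ for all $\theta$. Every graph in $\mathcal N$ has a representation $y$ with $\|y-x_0-\alpha w_\theta\|<\alpha\sqrt m/2$ for some $\theta$. Then $y\in\mathcal B$ and
$$\Big|\zeta(y)-\frac{\alpha m}2e^{\mathrm i\theta}\Big|<\frac{\alpha m}2 .$$
So $H$ is defined and nonzero on $\mathcal N$. Finally, $H(\gamma(s))=(\alpha m/2)^me^{\mathrm is}$. ∎

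*Proof of Theorem 4:* Take $\alpha\le1/2$ as in Proposition 2. The graphs $\gamma(s)$ are undirected and loopless, with weights in $[0,1]$. Suppose that $B$ maps every $k$-tuple of them into $\mathcal N$. Then
$$(s_1,\dots,s_k)\mapsto H\big(B(\gamma(s_1),\dots,\gamma(s_k))\big)$$
is a continuous map from the $k$-torus to $\mathbb C\setminus\{0\}$. By symmetry of $B$, it has the same winding number $b\in\mathbb Z$ along each coordinate circle through the origin. Its winding number along the diagonal is therefore $kb$. On the diagonal it equals $H\circ\gamma$, so $kb=1$. This is impossible for $k\ge2$.

Hence some sample on the loop has an output $Y\notin\mathcal N$. Its members are not all equal, because $B(X,\dots,X)=X$. Its diameter is at most $\pi\alpha/\sqrt m$, whereas $D(Y,X_i)\ge\alpha\sqrt m/2$ for all $i$. The first assertion follows from (3). Comparing $F(Y)$ with $F(X_1)$ gives the bound on the cost. Comparing the sample with $(X_1,\dots,X_1)$ gives the bound on the Lipschitz constant. ∎

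*Proof of Corollary 1:* If $\Phi$ and $\Psi$ are Lipschitz, then $B(X,Y)=\Psi\big((\Phi(X)+\Phi(Y))/2\big)$ is a continuous averaging rule with
$$D(B(X,Y),X)\le\tfrac12\operatorname{Lip}(\Phi)\operatorname{Lip}(\Psi)\,D(X,Y).$$
Theorem 4 gives the lower bound. For the converse, extend $\Phi^{-1}$ from $\Phi(\mathcal G_n)$ to $E$ by Theorem 2. The last assertion holds because every separable metric space embeds isometrically in $\ell_\infty$. ∎

*Proof of Corollary 2:* Let $M$ attain the minimum that defines $\sigma^2$. Write $f=f_{\nu,1}$ and $f_k=f_{\nu_k,1}$, and let $\xi$ be the maximum of $|f_k-f|$ on the closed ball of radius $10\sigma$ about $M$. We have $f(M)\le\sigma$ and $\mathbb E|f_k(M)-f(M)|\le\sigma/\sqrt k$.

Since $|D([x],Y)-D([x'],Y)|\le\|x-x'\|$, Hoeffding's inequality shows that the centered process $\sqrt k\,(f_k-f)$ has subgaussian increments for the Euclidean metric. By Dudley's inequality [17, Ch. 8], the expected oscillation of such a process on a ball of radius $R$ in $\mathbb R^N$ is $O(R\sqrt N)$. Hence $\mathbb E\,\xi=O(n\sigma/\sqrt k)$. It remains to show that
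$$D(B_1(\nu_k),B_1(\nu))\le3C_0n^2\xi .$$

Suppose that $f_k(M)\le2\sigma$. If $f_k(X)\le4\min f_k$, then (1) gives $D(X,M)\le5f_k(M)\le10\sigma$. The same holds for $f$. Thus Proposition 1 applies with $\delta=\xi$.

If instead $f_k(M)>2\sigma$, then $\xi\ge f_k(M)-\sigma>\sigma$, so $f(M)+f_k(M)\le3\xi$. Comparing both measures with $\delta_M$ in Theorem 3 gives
$$D(B_1(\nu_k),B_1(\nu))\le C_0n^2\big(f_k(M)+f(M)\big)\le3C_0n^2\xi .$$
This proves the claim in both cases. ∎
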